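# The Tail of the LAD Slope in Linear Regression for Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balkema and Embrechts showed that, for a random explanatory variable and an error with a regularly varying upper tail, the upper tail of the Least Absolute Deviation (LAD) slope is at least a constant multiple of that of the error. We replace this bound by asymptotic equalities. The explanatory variable is non-negative, with a bounded density and a power tail of index $\xi>0$. The error has a regularly varying upper tail of index $\eta>0$, a lower tail which is no heavier, and a bounded density which is positive and Lipschitz at the median. Let the sample size $n$ tend to infinity. For $\xi\le1/2$, the probability of overestimating the slope by more than $t$ is asymptotic, uniformly in $t>0$, to a normal tail plus an explicit term due to one leverage point. For $\xi>1/2$, one leverage point accounts for the whole tail as soon as $n^\xi t\to\infty$. For fixed $n>1+1/\eta$ and balanced error tails we find the exact tail constant. For $\xi<1/2<\eta$ and errors with two power tails of the same index, we find the order of the number of simulations needed to reveal that the slope has infinite variance.

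**Keywords:** least absolute deviation; leverage point; large deviations; regular variation; weighted balance

## 1. Introduction

Let $\hat a_n$ be the LAD estimate of the slope in the regression

$$Y_i=b+aX_i+Y_i^*,\qquad i=1,\dots,n,$$

where $(X_i)$ and $(Y_i^*)$ are independent iid sequences. By equivariance we may take $a=b=0$ and write $Y$ for $Y^*$.

Theorem 2 of Balkema and Embrechts (2018) states that the quotient

$$Q_n(t)=\mathbb P\{Y>t\}/\mathbb P\{\hat a_n>t\}$$

is bounded in $t$ for each $n>1$, provided $X$ is non-degenerate and the upper tail of $Y$ varies regularly. So the variance of $\hat a_n$ is infinite when the tail index of the error exceeds one half. In their simulations this is glaring for some tail indices and invisible for others. Their bound cannot explain the difference. It is one-sided, and it does not show at what level, or with what probability, the heavy tail sets in.

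This paper has two goals.

- We determine $\mathbb P\{\hat a_n>t\}$ up to a factor $1+o(1)$ as $n\to\infty$, with no upper bound on $t$. This is Theorem 1, the main result. It holds under conditions (X) and (Y) below, which cover Pareto explanatory variables with Student or Pareto errors for all positive tail indices. For $\xi\le1/2$ it holds for all $t>0$, and for $\xi>1/2$ it holds for $n^\xi t\to\infty$.
- We compute the limit of $Q_n(t)$ for $t\to\infty$ at fixed $n>1+1/\eta$, when $X$ has a bounded density and the tails of the error are balanced. This is Theorem 2.

Earlier work treats the two ends of the range of $t$. At the centre, LAD is asymptotically normal when the explanatory variable has finite variance; see Bassett and Koenker (1978) and Van de Geer (1988). Davis et al. (1992) and Davis and Wu (1997) obtain Poisson type limits for M-estimators when that variance is infinite. At the far end, He et al. (1990) fix the sample size and the design, and relate the tail exponent of LAD to its breakdown point. Mikosch and de Vries (2013) find the exact tail constant of Least Squares for a random design and fixed $n$. Theorem 2 is the LAD counterpart of their result. We know of no earlier result for LAD which connects the two ends. (Balkema and Embrechts refer to an unpublished companion paper, which we have not seen.)

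The form of Theorem 1 is classical for sums of independent variables; see Heyde (1968), Nagaev (1979), Denisov et al. (2008) and, for weighted sums, Peligrad et al. (2014). From that literature we borrow the method of truncating and counting the large terms. From Balkema and Embrechts we take the description of LAD as a balance estimator. Three features require additional work. The terms of the balance are dependent through the sample median. Their distribution changes with $t$, and their upper tail is much lighter than their lower tail. Finally, since $t$ is unrestricted, even error terms which are exponentially small in $n$ cannot simply be dropped.

Section 2 gives the conditions and the balance criterion. Section 3 contains the results, and Section 4 a numerical example. Theorem 1 is proved in the Appendices.

## 2. Background

Write $\alpha=1/\xi$ and $\lambda=1/\eta$. Let $F$ be the df of $Y$, $\bar F=1-F$, and let $\bar\Phi$ be the standard normal tail. Our conditions are:

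**(X)** $X\ge0$ has a bounded density $g$, and $\mathbb P\{X>x\}\sim x^{-\alpha}$ for $x\to\infty$, with $\alpha>0$.

**(Y)** $Y$ has median zero and a density $f$ with $f(0)>0$ and $|f(y)-f(0)|\le C(|y|\wedge1)$. The tail $\bar F$ varies regularly with exponent $-\lambda<0$, and $F(-y)=O(\bar F(y))$ for $y\to\infty$.

The value of the median is only a normalization. The letters $c,C$ denote positive constants which do not depend on $n$ or $t$. We use Karamata's theorem and Potter's bounds freely (Bingham et al. 1987). In particular, for any $\lambda'>\lambda$,

$$\bar F(y)\le Cs^{\lambda'}\bar F(sy),\qquad \bar F(y)\le Cy^{-\lambda/2},\qquad y>0,\ s\ge1.\tag{1}$$

### 2.1. The Balance

Fix $t>0$. Let $R_i=Y_i-tX_i$, let $M$ be the median of the $R_i$ (the midpoint for even $n$), and set

$$T(b)=\sum X_i\,\mathrm{sign}(R_i-b).$$

Under (X) the function $T$ is non-increasing. The first part of the next lemma is the balance criterion of Balkema and Embrechts (2018, Theorem 3).

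**Lemma 1.** *Let $X$ have a density. Almost surely the LAD slope is unique, and $\hat a_n>t$ if and only if $T(M)>0$. If $\rho$ is the range of $X_1,\dots,X_n$, then*

$$|\hat a_n|\,\rho\le2\sum|Y_i|.\tag{2}$$

**Proof.** Let $m=[n/2]$. The function $\ell(a)=\min_b\sum|Y_i-aX_i-b|$ is the sum of the $m$ largest values $Y_i-aX_i$ minus the sum of the $m$ smallest. It is convex and piecewise linear. Its slopes are signed sums of $2m$ of the $X_i$, and almost surely no such sum vanishes. Hence the minimizer is unique, whatever the responses. Almost surely the $R_i$ are distinct, and then $\ell'(t)=-T(M)$.

Comparison of the LAD line with the horizontal axis gives $\sum|\hat b+\hat a_nX_i|\le2\sum|Y_i|$. The left side is at least $|\hat a_n|\rho$. □

For a bounded density $g$ we also have

$$\mathbb P\{\rho\le s\}\le n(\|g\|_\infty s)^{n-1}.\tag{3}$$

### 2.2. The Restoring Force and the Leverage Point

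Assume (X) and (Y). Let $b(t)$ be a median of $R=Y-tX$. For $\alpha>1$ set $\mu=\mathbb EX$ and

$$\psi(t)=-\mathbb E[X\,\mathrm{sign}(R-b(t))].$$

One may think of $n\psi(t)$ as the force with which a typical sample pulls a bisector of slope $t$ back towards the true line.

**Lemma 2.** *For $\alpha>1$, the function $\psi$ is positive and non-decreasing, and $\psi(\infty)=\mathbb E|X-\mathrm{med}\,X|$. For $t\to0$,*

$$\psi(t)=\begin{cases}(k+o(1))\,t^{\alpha-1}&1<\alpha<2\\ 2f(0)\,t\,\mathbb E[X^2;X\le1/t]+O(t)&\alpha=2\\ 2f(0)\,t\,\mathrm{var}X+O(t^{1+\beta})&\alpha>2,\end{cases}$$

*where $k=\alpha\int_0^\infty(2F(s)-1)s^{-\alpha}ds$ and $\beta=1\wedge(\alpha-2)/2$.*

The proof is in Appendix A. A single point can overcome a force $x$ if it lies above the line and its horizontal coordinate exceeds $x$. Define

$$J_n(x,t)=\frac{\alpha}{\alpha+\lambda}\,n\,x^{-\alpha}\,\bar F(tx).$$

This is asymptotically the expected number of such points:

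$$n\,\mathbb P\{X>x,\ Y>tX+b\}\sim J_n(x,t)\qquad\text{if }x\to\infty,\ tx\to\infty,\ b=o(tx).\tag{4}$$

Indeed, $\bar F(tX+b)\sim\bar F(tX)$ uniformly on $\{X>x\}$. Given $X>x$, the ratio $X/x$ converges in distribution to a Pareto variable $P$ with exponent $\alpha$. The quotient $\bar F(tX)/\bar F(tx)\le1$ then converges in distribution to $P^{-\lambda}$, which has mean $\alpha/(\alpha+\lambda)$.

## 3. The Tail of the LAD Slope

### 3.1. Increasing Sample Size

Set $\tau=t\wedge1$ and

$$B_n=\begin{cases}\sqrt{n\,\mathrm{var}X}&\alpha>2\\ \sqrt{n\,\mathbb E[X^2;X\le\sqrt n]}\sim\sqrt{n\log n}&\alpha=2\\ n^{1/\alpha}&\alpha<2.\end{cases}$$

**Theorem 1.** *Assume (X) and (Y). If $\alpha\ge2$, then for $n\to\infty$, uniformly in $t>0$,*

$$\mathbb P\{\hat a_n>t\}\sim\bar\Phi\big(2f(0)B_nt\big)+J_n\big(B_n\vee n\psi(t),\,t\big).\tag{5}$$

*If $\alpha<2$, then for $n\to\infty$ and $B_nt\to\infty$, with no further condition on $t$,*

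$$\mathbb P\{\hat a_n>t\}\sim\begin{cases}J_n(n\psi(t),t)&1<\alpha<2\\ J_n(n\log(n\tau),t)&\alpha=1\\ C_{\alpha,\lambda}\,\bar F(n^{1/\alpha}t)&\alpha<1,\end{cases}\tag{6}$$

*where*

$$C_{\alpha,\lambda}=\frac{\Gamma(1+\lambda/\alpha)}{\Gamma(1+\alpha+\lambda)\,\Gamma(1-\alpha)^{1+\lambda/\alpha}}.$$

The proof is in Appendices B and C.

Suppose $\alpha>2$ and $\bar F(y)\sim cy^{-\lambda}$. Then (5) shows three regimes. The tail is normal up to a multiple of $\sqrt{(\log n)/n}$. From there up to $t=1$ it is of order $n^{1-\alpha-\lambda}t^{-\alpha-2\lambda}$. Beyond $t=1$ it is of order $n^{1-\alpha-\lambda}t^{-\lambda}$. Only in this last regime does the slope have the tail exponent of the error.

For $\alpha<2$, the theorem also gives the tail of the limit law.

**Corollary 1.** *Assume (X) and (Y) with $\alpha<2$. If $B_n\hat a_n\Rightarrow A$ along a subsequence, then for $v\to\infty$*

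$$\mathbb P\{A>v\}\sim\begin{cases}\frac{\alpha}{\alpha+\lambda}k^{-\alpha}v^{-\alpha(\alpha-1)}\bar F(kv^\alpha)&1<\alpha<2\\ \bar F(v\log v)/\big((1+\lambda)\log v\big)&\alpha=1\\ C_{\alpha,\lambda}\bar F(v)&\alpha<1.\end{cases}$$

**Proof.** Given $\epsilon>0$, the ratio of the two sides of (6) is within $\epsilon$ of one for $n\ge n_0$ and $B_nt\ge v_0$. Put $t=v/B_n$, where $v\ge v_0$ is a continuity point of the df of $A$. Let $n\to\infty$ and use Lemma 2. The other values of $v$ follow by right continuity. □

For $1<\alpha<2$, the limit thus has tail exponent $\alpha(\alpha+\lambda-1)$, which exceeds the exponent $\lambda$ of the finite sample estimate.

The next result says when a simulation detects the infinite variance.

**Corollary 2.** *Assume (X) and (Y) with $\alpha>2$ and $\lambda<2$. Let both tails of $Y$ be asymptotic to positive multiples of $y^{-\lambda}$. Let $\mathcal L$ be the average of $r$ independent copies of $\hat a_n^2$, where $n,r\to\infty$, and set*

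$$r_n=n^{(2\alpha+\lambda-2)/(2-\lambda)},\qquad\sigma^2=1/(4f(0)^2\,\mathrm{var}X).$$

*In probability, $n\mathcal L\to\sigma^2$ if $r/r_n\to0$, and $n\mathcal L\to\infty$ if $r/r_n\to\infty$.*

**Proof.** Set $\zeta=n\hat a_n^2$ and apply (5) to $Y$ and to $-Y$. Then $\zeta\Rightarrow\sigma^2\chi_1^2$. By Lemma 2, for large $n$ and all $s\ge1$,

$$\mathbb P\{\zeta>s\}\le C\big(e^{-cs}+n^{1-\alpha/2}s^{-\alpha/2-\lambda}+r_n^{\lambda/2-1}s^{-\lambda/2}\big).$$

For $s\ge n$, a positive multiple of the last term is also a lower bound.

If $r/r_n\to0$, then $r\,\mathbb P\{\zeta>r\}\to0$ and $\int_K^r\mathbb P\{\zeta>s\}ds\le Ce^{-cK}+o(1)$. So the variables $\zeta\wedge r$ are uniformly integrable, and the weak law of large numbers applies.

If $r/r_n\to\infty$, then eventually $r\ge n$, and $r\,\mathbb P\{\zeta>Kr\}\to\infty$ for every $K\ge1$. So with probability tending to one, some copy of $\zeta$ exceeds $Kr$. □

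### 3.2. Fixed Sample Size

Here we need neither (X) nor (Y). Let $X_{(1)}>\dots>X_{(n)}$ be the order statistics, let $m=[n/2]$, and define

$$G=\Big\{X_{(1)}+\sum_{i=n-m+2}^nX_{(i)}>\sum_{i=2}^{m+1}X_{(i)}\Big\},\qquad c_n(X)=\mathbb E\big[(X_{(1)}-X_{(n-m+1)})^{-\lambda};G\big].$$

For even $n$, the event $G$ is condition (16) of Balkema and Embrechts for the weights $X_{(i)}$. It has positive probability, since it occurs if $n-1$ points cluster tightly and the remaining point lies to their right.

**Theorem 2.** *Let $X$ have a bounded density. Let $\bar F$ vary regularly with exponent $-\lambda$, where $0<\lambda<n-1$, and let $F(-y)/\bar F(y)\to q\in[0,\infty)$. Then*

$$1/Q_n(t)\to c_n(X)+q\,c_n(-X)\in(0,\infty),\qquad t\to\infty.$$

**Proof.** Condition on the explanatory variables. By Lemma 1, the slope $\hat a(\mathbf y)$ is unique and locally bounded in the response vector $\mathbf y$. Hence it is continuous, and it is also positively homogeneous. The error vector varies regularly, with a limit measure which lives on the coordinate axes (Resnick 2007, Section 6.5). So the conditional value of $\mathbb P\{\hat a_n>t\}/\bar F(t)$ tends to

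$$\sum_j\big(\hat a(\mathbf e_j)^+\big)^\lambda+q\sum_j\big(\hat a(-\mathbf e_j)^+\big)^\lambda.$$

By (1) and (2), the conditional quotient is at most $C(1+\rho^{-\lambda'})$ for any $\lambda'\in(\lambda,n-1)$, where $C$ now depends on $n$. This bound is integrable by (3), so we may take expectations.

It remains to compute $\hat a(\mathbf e_j)^+$. Take a trial slope $a>0$. The residuals of the points other than $j$ decrease from left to right. So the balance is negative, unless $j$ is the rightmost point and its residual is among the $m$ largest. For the rightmost point this happens precisely when $a<1/(X_{(1)}-X_{(n-m+1)})$. In that case the balance is positive if and only if $G$ occurs. This gives $c_n(X)$. The reflection $(x,y)\mapsto(-x,-y)$ gives the second term. □

The bound $n-1$ cannot be increased. Dividing a bounded interval into cells of length $s$ shows that $\mathbb P\{\rho\le s\}\ge cs^{n-1}$ for small $s$. Independently, with positive probability, the errors increase from left to right by steps of at least one. The LAD slope is the slope through two sample points, so it is then at least $1/\rho$. Hence $\mathbb P\{\hat a_n>t\}\ge ct^{1-n}$ for large $t$, and $Q_n(t)\to0$ if $\lambda>n-1$.

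When both theorems apply, one may let $t\to\infty$ in Theorem 1. For $\alpha>1$ this gives

$$c_n(X)+q\,c_n(-X)\sim\frac{\alpha}{\alpha+\lambda}\,n^{1-\alpha-\lambda}\big(\mathbb E|X-\mathrm{med}\,X|\big)^{-\alpha-\lambda},\qquad n\to\infty.$$

## 4. An Example

Take $n=100$, $X$ standard Pareto with $\xi=1/4$, and Student errors with $\eta=4$, scaled to have interquartile distance one. Then $\psi(\infty)=\frac43(2^{1/4}-1)\approx0.252$, and $\mathbb P\{|Y|>y\}\approx\frac12(2y)^{-1/4}$ for large $y$. Formula (5), applied to both tails, gives

$$\mathbb P\{|\hat a_n|>10^6\}\approx\frac4{4.25}\cdot\frac{100}{25.2^4}\cdot\frac12\,(5.04\cdot10^7)^{-1/4}\approx1.4\cdot10^{-6}.$$

Balkema and Embrechts (2018, Section 3) report two such values in a million simulations. The calculation evaluates an asymptotic formula at a finite $n$. It is an illustration, not a bound.

## 5. Conclusions

Under (X) and (Y), a large overestimate of the slope is caused by one point which lies above the erroneous line and far enough to the right to outweigh the rest of the sample. Theorem 1 gives the probability of this event and, for $\xi\le1/2$, the level at which it overtakes the normal approximation.

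Our hypotheses are stronger than those needed for the mere boundedness of $Q_n$. Theorem 1 does not cover $\xi=0$ or slowly varying error tails, and it gives no rate of convergence. For $\xi>1/2$ it leaves the range $t=O(n^{-\xi})$ to the weak limit theorems.

## Appendix A. Preliminaries

Conditions (X) and (Y) hold throughout the Appendices.

### A.1. The Median

For $0<\delta\le1/4$, let $b_\pm$ be quantiles of $R$ at the levels $1/2\pm\delta$. Let $A_i$ be the event that at least $n/2-1$ of the $R_j$ with $j\ne i$ lie below $b_-$, or that at least that many lie above $b_+$. This event does not involve the $i$th point.

**Lemma A1.**

(a) *$|b_\pm|\le C(1+t)$.*

(b) *There are $t_0,\delta_0>0$ such that, for $t\le t_0$ and $\delta\le\delta_0$, the density $f_R$ of $R$ is at least $f(0)/2$ on $[b_-,b_+]$, and*

$$b_+-b_-\le C\delta,\qquad|b(t)|\le C\,\mathbb E(tX\wedge1).$$

(c) *If $M\notin[b_-,b_+]$, then every $A_i$ occurs. If $n\delta\ge10$, then $\mathbb PA_i\le2e^{-n\delta^2}$.*

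**Proof.** The variables $R/(1+t)$ form a tight family, which gives (a). The density $f_R(r)=\mathbb Ef(r+tX)$ is at least $f(0)/2$ for small $|r|$ and $t$, and $|\mathbb P\{R\le0\}-1/2|\le C\,\mathbb E(tX\wedge1)$. This gives (b). Part (c) follows from the definition of $M$ and Hoeffding's inequality. □

### A.2. Proof of Lemma 2

Let $t<t'$, and let $s$ and $s'$ be the signs of $Y-tX-b(t)$ and $Y-t'X-b(t')$. Both have mean zero. Pointwise,

$$\big((t'-t)X+b(t')-b(t)\big)(s-s')\ge0.$$

Taking expectations gives $\psi(t')\ge\psi(t)$. For $t\to\infty$, every limit point of $-b(t)/t$ is a median of $X$, and dominated convergence gives the value of $\psi(\infty)$.

Now let $t\to0$, and write $b=b(t)$, which is $O(t)$ by Lemma A1. Since $\mathbb EF(tX+b)=1/2$,

$$\psi(t)=\mathbb E[X(2F(tX+b)-1)]=\mathbb E[(X-\mu)(2F(tX+b)-1)].$$

For $\alpha<2$, replacing $b$ by zero in the first expression costs $O(t)$. The function $h(s)=s(2F(s)-1)$ is continuous and $O(s^2\wedge s)$. Hence $\mathbb Eh(tX)\sim t^\alpha\int_0^\infty h(s)\alpha s^{-\alpha-1}ds=kt^\alpha$.

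For $\alpha\ge2$, use the second expression and

$$2F(s)-1=2f(0)s+O(s^2\wedge|s|).$$

If $\alpha>2$, the remainder contributes $O(t^{1+\beta})$, since $\mathbb EX^{2+\beta}<\infty$. If $\alpha=2$, use this expansion only on $\{X\le1/t\}$. The remainder contributes $O(t^2\,\mathbb E[(1+X)^3;X\le1/t])=O(t)$, and the set $\{X>1/t\}$ contributes $O(t)$ too.

Positivity follows from these expansions and monotonicity. □

### A.3. Leaving One Point Out

The next lemma makes it possible to leave $t$ unrestricted.

**Lemma A2.** *For each $i$, let $H_i$ be an event which depends only on the points $j\ne i$, with $\mathbb PH_i\le p$. Then for $n\ge n_0$ and all $t>0$,*

$$\mathbb P\Big(\{\hat a_n>t\}\cap\bigcap_iH_i\Big)\le Cn^{\lambda+2}\sqrt p\;\bar F(t).$$

**Proof.** Let $\rho_i$ be the range of the $X_j$ with $j\ne i$. By (2), $\hat a_n>t$ implies $|Y_i|>t\rho_i/(2n)$ for some $i$. The variable $Y_i$ is independent of $(H_i,\rho_i)$. By (Y) and (1), the probability is therefore at most

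$$C\bar F(t)\sum_i\mathbb E\big[(1+2n/\rho_i)^{\lambda+1};H_i\big].$$

Apply the Cauchy–Schwarz inequality. The moment $\mathbb E\rho_i^{-2\lambda-2}$ is finite for large $n$ by (3), and it decreases with $n$. □

## Appendix B. The Far Zone

It suffices to prove Theorem 1 along an arbitrary sequence $t=t_n$, and we may pass to subsequences. Set

$$u=\tau B_n,\qquad L=B_n^\alpha/n.$$

Thus $L=1$ for $\alpha<2$, $L\sim\log n$ for $\alpha=2$, and $L\asymp n^{\alpha/2-1}$ for $\alpha>2$.

For $\alpha\ge2$, fix a small $\kappa\in(0,1/\alpha)$ as required in Appendix C. That appendix treats the *near zone* $tB_n\le L^\kappa$. Here we treat the *far zone*: either $\alpha\ge2$ and $tB_n>L^\kappa$, or $\alpha<2$ and $tB_n\to\infty$. In both cases $u\to\infty$ and $1\le L\le u^C$ for large $n$.

### B.1. Scales

Define

$$x=\begin{cases}n\psi(t)&\alpha>1\\ n\log u&\alpha=1\\ B_n&\alpha<1,\end{cases}\qquad J=J_n(x,t).$$

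By Lemma 2, $x/B_n$ is of order $u^{\alpha-1}$ for $1<\alpha<2$, of order $u\log(eB_n/u)/\log n$ for $\alpha=2$, and of order $u$ for $\alpha>2$. Hence $cu^\omega\le x/B_n\le Cu$ for $\alpha>1$, where $\omega=(\alpha-1)\wedge1/2$. For $\alpha\le1$ we have $1\le x/B_n\le u$.

Now $nx^{-\alpha}=L^{-1}(x/B_n)^{-\alpha}$ and $tx=(t\vee1)\,u\,x/B_n$. So (1) gives

$$cu^{-C}\bar F(t)\le J\le Cu^{-\lambda/2}.\tag{7}$$

Choose $\gamma\in(0,1/4)$ such that $\gamma(\alpha+\lambda+1)\le\lambda/8$. Require also $\gamma\le\omega/2$ if $\alpha>1$, and $\gamma\le(1-\alpha)/2$ if $\alpha<1$. Put

$$y=xu^{-\gamma},\qquad\delta=\begin{cases}y/n&\alpha>1\\ n^{-1/4}&\alpha\le1.\end{cases}$$

Then $\tau y\to\infty$, $\delta\to0$ and $n\delta^2\ge u^c$ for large $n$. By Lemma A1, $\mathbb PA_i=O(u^{-K})$ for every $K$.

Let $b$ be either $b_-$ or $b_+$, and set

$$Z_i=X_i\,\mathrm{sign}(R_i-b),\qquad D_i=-\sum_{j\ne i}Z_j1\{Z_j\le y\},\qquad\Lambda(z)=n\,\mathbb P\{Z_1>z\}.$$

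We have $|b|\le Ct/\tau=o(ty)$. So (4) gives $\Lambda(z)\sim J_n(z,t)$ uniformly in $z\ge y$. With (1) and (7), this yields

$$\Lambda(z)\le CJ\,(x/z)^{\alpha+\lambda+1}\quad(y\le z\le x),\qquad\Lambda(y)\to0,\qquad\Lambda(y)^2=o(J).\tag{8}$$

### B.2. The Force of the Other Points

For $\alpha\ge1$ let $S=1$. For $\alpha<1$ let $S$ be positive stable, with $\mathbb Ee^{-sS}=\exp(-\Gamma(1-\alpha)s^\alpha)$.

**Lemma A3.** *In the far zone $D_1/x\Rightarrow S$. For every $K$ there is a constant $C_K$ such that, for large $n$,*

$$\mathbb P\{D_1\le z\}\le C_K(z/x)^K,\qquad y\le z\le x/2.$$

**Proof.** Sums run over $j=2,\dots,n$. Write $V(v)=-\sum Z_j1\{X_j\le v\}$, and note that $D_1\ge V(y)$. For $\alpha\ge1$, the inequality in the lemma follows once we show

$$\mathbb P\{V(y)\le x/2\}\le2\exp(-cu^\gamma),\tag{9}$$

since $z/x\ge u^{-\gamma}$.

*The case $\alpha>1$.* We have

$$|\mathbb EZ_1+\psi(t)|\le2\,\mathbb E[X;\,b_-\le R\le b_+].$$

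For $t\le t_0$, the right side is at most $C\delta=C\psi(t)u^{-\gamma}$ by Lemma A1(b). For $t>t_0$, it tends to zero because $X$ is integrable and $\delta\to0$, while $\psi(t)\ge\psi(t_0)$. So $n\,\mathbb EZ_1\sim-x$.

Since $y/B_n\to\infty$, we have $n\,\mathbb P\{X>y\}\to0$ and $n\,\mathbb E[X;X>y]=o(y)$. Hence $\mathbb EV(y)\sim x$, and $D_1=V(y)$ with probability tending to one.

The function $\mathbb E(X\wedge v)^2/v^2$ is non-increasing in $v$ and is $O(1/n)$ at $v=B_n$. So $\mathrm{var}\,V(y)\le Cy^2$. Bernstein's inequality now gives both $V(y)/x\to1$ in probability and (9).

*The case $\alpha=1$.* We claim that

$$\mathbb E[Z_1;X_1\le v]\sim-\log(\tau v)\qquad\text{if }\tau v\to\infty.\tag{10}$$

Given $X_1=s$, the sign of $Z_1$ has mean $1-2F(ts+b)$. Fix a large $K$. For $s>K/\tau$ we have $ts+b\ge K/2$, so this mean is within $2\bar F(K/2)$ of $-1$. Moreover, $\mathbb E[X;K/\tau<X\le v]\sim\log(\tau v)$.

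The contribution of $\{X\le K/\tau\}$ is bounded for fixed $K$. This is clear for $t>t_0$. For $t\le t_0$, use $|1-2F(ts+b)|\le C(ts+|b|)$. Here $t\,\mathbb E[X^2;X\le K/t]$ is bounded, and

$$|b|\,\mathbb E[X;X\le K/t]\le C\big(n^{-1/4}+t\log(1/t)\big)\log(K/t)$$

is bounded because $t\ge1/n$. Letting $K\to\infty$ proves (10).

Thus $\mathbb EV(y)\sim(1-\gamma)x$ and $\mathbb EV(x)\sim x$. Also $\mathrm{var}\,V(v)\le Cnv$. Bernstein's inequality gives (9), and Chebyshev's inequality gives $V(x)/x\to1$ in probability. Finally, $D_1=V(x)$ outside an event of probability at most $n\,\mathbb P\{X>x\}+\Lambda(y)\to0$.

*The case $\alpha<1$.* Write $D_1=\sum Z_j^--U$, where $U=\sum Z_j1\{0<Z_j\le y\}$. Let $w=x/\sqrt u$. Then $\tau w=\sqrt u$, so for $s\ge w$

$$\mathbb P\{Z_1>s\}\le\mathbb P\{X>s\}\,\bar F(\sqrt u/2).$$

Integrating the tail of $Z_1$ over $(0,y)$ gives

$$\mathbb EU\le Cn\big(w^{1-\alpha}+x^{1-\alpha}u^{-\lambda/4}\big)=Cx\big(u^{-(1-\alpha)/2}+u^{-\lambda/4}\big)\le Cy.$$

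With probability tending to one, no $Z_j$ exceeds $y$, and then $D_1=\sum X_j-2U$. Hence $D_1/x\Rightarrow S$ by the stable limit theorem.

The terms of $U$ lie in $[0,y]$, so $\mathbb Ee^{U/y}\le\exp(2\,\mathbb EU/y)\le C$. Also $\mathbb P\{Z_1<-s\}\sim s^{-\alpha}$ uniformly in $s\ge y$, because $\mathbb P\{Z_1>s\}=o(s^{-\alpha})$. Take $s=\sqrt{xz}\ge z$. Then

$$\mathbb P\{D_1\le z\}\le\mathbb P\{U>s\}+\mathbb P\{\max Z_j^-\le2s\}\le Ce^{-\sqrt{x/z}}+e^{-c(x/z)^{\alpha/2}}.$$

This implies the stated bound. □

### B.3. Proof of Theorem 1 in the Far Zone

We have $\Lambda(sx)/J\to s^{-\alpha-\lambda}$ locally uniformly in $s>0$. By (8) and Lemma A3, the variables $\Lambda(y\vee D_1)/J$ are bounded in $\mathbf L^2$. Since $Z_1$ and $D_1$ are independent,

$$n\,\mathbb P\{Z_1>y\vee D_1\}=\mathbb E\Lambda(y\vee D_1)\sim J\,\mathbb ES^{-\alpha-\lambda}.\tag{11}$$

*Upper bound.* Take $b=b_-$. If $\hat a_n>t$ and $M\ge b_-$, then $\sum Z_i\ge T(M)>0$. So $\hat a_n>t$ implies one of the following:

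1. Every $A_i$ occurs.
2. No $Z_i$ exceeds $y$ and $\sum Z_i>0$. Then $D_i<y$ for every $i$.
3. Exactly one $Z_i$ exceeds $y$, and $Z_i>D_i$ for that $i$.
4. At least two of the $Z_i$ exceed $y$.

The events $A_i$ and $\{D_i<y\}$ do not involve the $i$th point, and have probability $O(u^{-K})$ for every $K$. If $t\le1$, the first two cases therefore contribute $o(J)$ by (7). If $t>1$, then $u=B_n\ge c\sqrt n$. Lemma A2 then bounds their contribution by $O(u^{-K}\bar F(t))$ for every $K$, which again is $o(J)$.

The third case contributes at most the left side of (11). The fourth contributes at most $\Lambda(y)^2=o(J)$.

*Lower bound.* Take $b=b_+$. Let $E_i$ be the event that $Z_i>y\vee D_i$, that $Z_j\le y$ for all $j\ne i$, and that $A_i$ fails. These events are disjoint. On $E_i$ we have $M\le b_+$, so $T(M)\ge Z_i-D_i>0$. Therefore

$$\mathbb P\{\hat a_n>t\}\ge n\,\mathbb P\{Z_1>y\vee D_1\}-\Lambda(y)^2-\Lambda(y)\,\mathbb PA_1.$$

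The last two terms are $o(J)$ by (8).

We conclude that $\mathbb P\{\hat a_n>t\}\sim J\,\mathbb ES^{-\alpha-\lambda}$. This gives (6), since for $\alpha<1$ and $\nu>0$

$$\mathbb ES^{-\nu}=\frac1{\Gamma(\nu)}\int_0^\infty s^{\nu-1}e^{-\Gamma(1-\alpha)s^\alpha}ds=\frac{\Gamma(\nu/\alpha)}{\alpha\,\Gamma(\nu)\,\Gamma(1-\alpha)^{\nu/\alpha}}.$$

For $\alpha\ge2$, we have $x\ge B_n$ eventually. Moreover, $B_nt=u(t\vee1)\to\infty$, so $J\ge c(B_nt)^{-C}$ by (7) and (1). The normal term in (5) is therefore $o(J)$. This proves (5) in the far zone. □

## Appendix C. The Near Zone

Now $\alpha\ge2$ and $u=tB_n\le L^\kappa$. Put $\epsilon=1/(8\alpha)$. We impose finitely many upper bounds on $\kappa$ below, all depending only on $\alpha$ and $\lambda$. The first ensures $t\le n^{-1/2+\epsilon}$ for large $n$.

Set $x=n\psi(t)$ and $v=x/B_n$. By Lemma 2, the difference $v-2f(0)u$ is $O(ut^\beta)$ for $\alpha>2$, and

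$$O\big(u\,(1+|\log u|+\log\log n)/\log n\big)$$

for $\alpha=2$. For small $\kappa$ it is $O(L^{-2\kappa})$ in both cases. Since $v\le CL^\kappa$, a shift of this size changes $\bar\Phi(v)$ by a factor $1+o(1)$. So the right side of (5) is asymptotic to

$$\Pi=\bar\Phi(v)+J_n(B_n\vee x,t).$$

By (1),

$$\Pi\ge cL^{-1-(\alpha+2\lambda+2)\kappa}.\tag{12}$$

### C.1. Removing the Sample Median

Let $s_i=\mathrm{sign}(R_i-M)$ and $s_i^0=\mathrm{sign}(R_i-b(t))$. In this appendix $Z_i=(X_i-\mu)s_i^0$, so that $\mathbb EZ_i=-\psi(t)$. Since $\sum s_i=0$,

$$\Delta:=T(M)-\sum Z_i=\sum(X_i-\mu)(s_i-s_i^0).$$

**Lemma A4.** *In the near zone, $\mathbb P\{|\Delta|>n^{1/2-\epsilon}\}\le Cn^{1-\alpha/2-1/8}$.*

**Proof.** Take $\delta=n^{-1/2+\epsilon}$. Outside an event of probability $C\exp(-cn^{2\epsilon})$, we have $M\in[b_-,b_+]$ and $|\sum s_i^0|\le n\delta$. Condition on values of $R_1,\dots,R_n$ for which this holds. The set $I=\{i:s_i\ne s_i^0\}$ is then fixed and has at most $n\delta$ elements. For $i\in I$ we have $R_i\in[b_-,b_+]$, and hence $|R_i|\le C\delta$.

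The $X_i$ are conditionally independent. For $i\in I$ the conditional density is

$$g(s)f(R_i+ts)/f_R(R_i)\le Cg(s).$$

The conditional mean of $X_i-\mu$ equals $\mathbb E[(X-\mu)(f(r+tX)-f(0))]/f_R(r)$ at $r=R_i$. Since $\mathbb EX^{3/2}<\infty$, this is $O(|R_i|+\sqrt t)=O(\sqrt\delta)$.

Truncate at $w=n^{1/2-2\epsilon}$. The conditional probability that $X_i>w$ for some $i\in I$ is at most

$$Cn\delta w^{-\alpha}\le Cn^{1-\alpha/2-1/8}.$$

The truncation changes each mean by $O(w^{1-\alpha})=O(\sqrt\delta)$. So the truncated sum has mean $O(n\delta^{3/2})=o(n^{1/2-\epsilon})$, variance $O(n\delta\log n)$, and terms $O(w)$. By Bernstein's inequality, its absolute value exceeds $n^{1/2-\epsilon}$ with probability at most $2\exp(-cn^\epsilon)$. □

For small $\kappa$, the bound in Lemma A4 is $o(\Pi)$ by (12), and $n^{1/2-\epsilon}\le B_nL^{-2\kappa}$ for large $n$. By Lemma 1 it remains to prove

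$$\mathbb P\Big\{\sum Z_i>d\Big\}\sim\Pi,\qquad d=\pm B_nL^{-2\kappa}.\tag{13}$$

### C.2. Proof of Theorem 1 in the Near Zone

We use the following consequence of the theorem of Feller (1943). If independent centred variables are bounded in absolute value by $\theta$, and their sum $W$ has variance one, then $\mathbb P\{W>s\}\sim\bar\Phi(s)$ as $\theta(1+s^+)^3\to0$. For $s\le0$ this is just the Berry–Esseen theorem.

Put $y=B_nL^{-4\kappa}$ and $p=n\,\mathbb P\{X>y\}=O(L^{-1+4\alpha\kappa})$. For small $\kappa$ we have $p\to0$ and, by (12), $p^2=o(\Pi)$. Define

$$V=\Big(x+\sum_{i=1}^nZ_i1\{X_i\le y\}\Big)\Big/B_n,$$

and let $V'$ be the same expression without the term $i=1$.

The summands of $V$ and $V'$ are $O(L^{-4\kappa})$. Both variables have mean $O(L^{-2\kappa})$, because $n\,\mathbb E[X;X>y]=O(yp)$. Both have variance $1+O(L^{-3\kappa})$ for small $\kappa$. Indeed, $Z_i^2=(X_i-\mu)^2$, and the relative error in the variance is $O(y^{2-\alpha}+n^{-1/2})$ for $\alpha>2$ and $O(\log\log n/\log n)$ for $\alpha=2$. Hence, for any fixed $C$,

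$$\mathbb P\{V>s\}\sim\mathbb P\{V'>s\}\sim\bar\Phi(s)\qquad\text{uniformly in }s\le CL^\kappa.\tag{14}$$

Let $v'=v+d/B_n$. Distinguish whether none, one or several of the $X_i$ exceed $y$. On $\{X_1>y\}$ we have $V=V'$, and $V'$ is independent of the first point. This gives

$$\mathbb P\Big\{\sum Z_i>d\Big\}=\mathbb P\{V>v'\}+N+O\big(p\,\bar\Phi(v)+p^2\big),$$

where

$$N=n\,\mathbb P\{X_1>y,\ V'+Z_1/B_n>v'\}.$$

The first term is asymptotic to $\bar\Phi(v)$, and the error term is $o(\Pi)$.

If $v$ is bounded, then $N\le p\to0$ and $J_n(B_n\vee x,t)\le1/L\to0$, while $\bar\Phi(v)$ is bounded away from zero. So (13) holds.

Now let $v\to\infty$, and write $J=J_n(x,t)$. Then $tx=uv\to\infty$. For $z>\mu$,

$$\{Z_1>z\}=\{X_1>z+\mu,\ Y_1>tX_1+b(t)\},$$

and $b(t)=O(t)$. So (4) gives $n\,\mathbb P\{Z_1>sx\}\sim s^{-\alpha-\lambda}J$ for fixed $s>0$. Since $B_n/v=x/v^2\to\infty$, inequality (1) gives

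$$n\,\mathbb P\{Z_1>B_n/v\}\le CJv^{2(\alpha+\lambda+1)}.$$

Fix $\theta\in(0,1)$, and split $N$ according to the value of $Z_1$, using (14) in each range.

- The range $Z_1\le B_n/v$ contributes at most $Cp\,\bar\Phi(v'-1/v)=o(\bar\Phi(v))$.
- The range $B_n/v<Z_1\le(1-\theta)x$ contributes at most $CJv^{2(\alpha+\lambda+1)}\bar\Phi(\theta v/2)=o(J)$.
- The range $Z_1>(1-\theta)x$ contributes at most $((1-\theta)^{-\alpha-\lambda}+o(1))J$.

Conversely, for large $n$, the event in $N$ occurs if $Z_1>(1+\theta)x$ and $V'>-\theta v/2$. Hence $N\ge((1+\theta)^{-\alpha-\lambda}-o(1))J$.

Letting $\theta\to0$ gives $N=J+o(\Pi)$. This proves (13) and completes the proof of Theorem 1. □
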